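\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Exact Confidence for\\
Sign-Perturbed Sums (SPS) with Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Volpe, Cs\'aji, Car\`e, Weyer and
Campi that Sign-Perturbed Sums (SPS) with instrumental variables covers the
true parameter with exactly the prescribed probability, for every sample size.
The assumptions and the algorithm are unchanged. The proof rests on one
observation: when the $m$ signed copies of the noise are listed in the order
that SPS draws for breaking ties, the list is independent of that order.
Coverage then means that a uniform index falls in an independent set of $m-q$
positions out of $m$. No lemma on products of random signs or on ranks of
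exchangeable variables is needed, and ties require no separate treatment. We
also give a short proof of strong consistency, under a weaker growth condition.
\end{abstract}

\section{Introduction}

A model identified from a short, noisy data record is of limited use without a
statement of its accuracy. Confidence regions provide such a statement, but the
classical ones reach their nominal level only asymptotically, or for a specific
noise distribution.

The Sign-Perturbed Sums (SPS) method of Cs\'aji, Campi and Weyer \cite{SPS}
attains its level exactly whenever the noise terms are independent and
symmetric. Volpe et al.\ \cite{IV} used instrumental variables to extend it to
regressors that depend on the noise, as in ARX systems. Their main result is
that the confidence probability remains exact. Related constructions cover
other perturbations \cite{KVS}, state-space models \cite{MIV}, and ARX systems
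without instruments \cite{ARX}.

The proof in \cite{IV} conditions on the instruments and on the noise
magnitudes, and calls on three lemmas of \cite{SPS}. Two of them reappear in
the more recent proof in \cite{ARX}. Shorter arguments come from the theory of
randomization tests \cite{Hoeffding,HG,RBCT}. The shortest one known to us has
two stages: a random change of signs shows that the compared sums are
exchangeable, and exchangeability, once ties are broken, is shown to give a
uniform rank.

In this paper we obtain the coverage probability directly, from one equality
between finite sums. The idea of hiding the observed data at a random position
in a list is due to Besag and Clifford \cite{BC}, who used it for tests based
on Markov chains. The closest formulation is the permuted serial sampler of
\cite{BJ}, as analyzed in \cite[Lemma 3.6]{Howes}. What we add is that the
tie-breaking permutation of SPS already supplies such a position, so that one
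step handles both the ranks and the ties, and that the required independence
follows from pairing each sign vector with its negative.

Section \ref{Setting} fixes the setting and Section \ref{Method} describes the
method. The theorems are stated in Section \ref{Results}, and Section
\ref{Comparison} compares the argument with earlier ones. Complete proofs are
given in the appendices.

\section{Problem setting}\label{Setting}

The model and the assumptions are those of \cite{IV}.

\subsection{Data generation}
We observe scalar outputs $Y_t$ and regressors $\varphi_t\in\mathbb{R}^d$ with
\[
Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad t=1,\dots,n,
\]
where $\theta^*\in\mathbb{R}^d$ is an unknown constant and $N_t$ is the noise.
The regressors may depend on the noise in any way. We also observe instruments
$\Psi\triangleq(\psi_1,\dots,\psi_n)$, $\psi_t\in\mathbb{R}^d$, and the
sequence of instruments is independent of the noise sequence. In an ARX system,
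for example, $\varphi_t$ contains past outputs, while $\psi_t$ can be formed
from exogenous inputs.

\subsection{Basic assumptions}
Let
\[
V_n\triangleq\frac1n\sum_{t=1}^n\psi_t\varphi_t^{\mathrm T},\qquad
H_n\triangleq\frac1n\sum_{t=1}^n\psi_t\psi_t^{\mathrm T}.
\]
\begin{itemize}
\item[\textbf{A1}] The $N_t$ are independent, and $-N_t$ has the same law as
$N_t$ for every $t$.
\item[\textbf{A2}] $V_n$ is almost surely invertible.
\end{itemize}
If $H_nv=0$, then $v^{\mathrm T}\psi_t=0$ for all $t\le n$, and so
$v^{\mathrm T}V_n=0$. Hence A2 makes $H_n$ almost surely positive definite.

\section{Sign-Perturbed Sums with instrumental variables}\label{Method}

\subsection{Intuitive idea}
At the true parameter, SPS compares the noise sequence with $m-1$ copies whose
signs were changed at random. Write these $m$ sequences as the rows of a table,
in random order. Can one tell from the table which row is the unchanged one?

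Suppose it is row $j$. Column $t$ is then $N_t$ times a random sign vector with
a plus in position $j$. For $m=3$, the four equally likely vectors are
\[
\begin{array}{c|cccc}
j=0 & ({+}{+}{+}) & ({+}{+}{-}) & ({+}{-}{+}) & ({+}{-}{-})\\
j=1 & ({+}{+}{+}) & ({+}{+}{-}) & ({-}{+}{-}) & ({-}{+}{+})\\
j=2 & ({+}{+}{+}) & ({-}{-}{+}) & ({+}{-}{+}) & ({-}{+}{+})
\end{array}
\]
The three lists agree up to the overall sign of each vector, and a symmetric
$N_t$ absorbs that sign. So the table says nothing about $j$, and any rule that
selects $m-q$ rows by looking at it selects row $j$ with probability $(m-q)/m$.
SPS is such a rule.

\subsection{Formal construction of the confidence region}
Fix integers $m>q>0$. Put $\alpha_{0,t}\triangleq1$, and for $i=1,\dots,m-1$
let the $\alpha_{i,t}$ be independent and uniform on $\{\pm1\}$. Let $\pi$ be a
uniform random permutation of $\{0,\dots,m-1\}$. The signs, the permutation and
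the data are mutually independent. For $i=0,\dots,m-1$, define
\[
S_i(\theta)\triangleq H_n^{-\frac12}\frac1n\sum_{t=1}^n
\alpha_{i,t}\,\psi_t\,(Y_t-\varphi_t^{\mathrm T}\theta),
\]
where $H_n^{1/2}$ is the positive definite square root. Sort the $m$ distinct
pairs
\begin{equation}\label{pairs}
\big(\|S_i(\theta)\|^2,\ \pi(i)\big),\qquad i=0,\dots,m-1,
\end{equation}
lexicographically; this is the order $\succ_\pi$ of \cite{IV}. The confidence
region $\widehat\Theta_n$ consists of those $\theta\in\mathbb{R}^d$ for which
the pair with $i=0$ is among the $m-q$ smallest.

\section{Theoretical results}\label{Results}

\subsection{Exact confidence}
The main result is Theorem 1 of \cite{IV}.

\medskip
\begin{theorem}\label{Exact}
Under A1 and A2,
\[
\mathbb{P}\big(\theta^*\in\widehat\Theta_n\big)=1-\frac qm .
\]
\end{theorem}
\medskip

The proof is in Appendix A. The noise terms may have different laws, no
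moments, and atoms, including at zero. Ties may have positive probability.

\subsection{Strong consistency}
Now let $n$ grow, with $m$ and $q$ fixed and the signs taken from one infinite
array. The further assumptions in \cite{IV} are the following.
\begin{itemize}
\item[\textbf{A3}] $H_n\to H$ almost surely, with $H$ positive definite.
\item[\textbf{A4}] $V_n\to V$ almost surely, with $V$ invertible.
\item[\textbf{A5}] $\sum_t\|\varphi_t\|^4/t^2<\infty$ almost surely.
\item[\textbf{A6}] $\sum_t\|\psi_t\|^4/t^2<\infty$ almost surely.
\item[\textbf{A7}] $\sum_t(\mathbb{E}[N_t^2])^2/t^2<\infty$.
\end{itemize}
We use A5--A7 only through their consequence
\begin{equation}\label{growth}
\sum_{t=1}^\infty\frac{\|\psi_t\|^2\big(\|\varphi_t\|^2+N_t^2\big)}{t^2}<\infty
\quad\text{almost surely}.
\end{equation}

\begin{theorem}\label{Consistent}
Assume A1--A4, and either A5--A7 or just \eqref{growth}. Then, almost surely,
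for every $\varepsilon>0$ and all sufficiently large $n$,
\[
\widehat\Theta_n\subseteq
\{\theta\in\mathbb{R}^d:\|\theta-\theta^*\|\le\varepsilon\}.
\]
\end{theorem}
\medskip

This contains Theorem 2 of \cite{IV}. The proof, in Appendix B, keeps the
strategy of that paper, but treats the regressors and the noise together and
applies the law of large numbers once.

\section{Comparison with earlier proofs}\label{Comparison}

Written out for SPS, the exchangeability proof of Theorem \ref{Exact} has four
steps.
\begin{enumerate}
\item Extract a random sign $\beta_t$ from each noise term, or introduce one
without changing the law of the noise.
\item Show that the products $\beta_t\alpha_{i,t}$, including those with $i=0$,
are independent random signs.
\item Deduce that the pairs \eqref{pairs} are exchangeable at $\theta^*$.
\item Show that distinct exchangeable elements have uniformly distributed
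ranks.
\end{enumerate}
In \cite{IV}, $\beta_t$ is the sign of $N_t$, step 2 is Lemma 1, and Lemmas 2
and 3 do the work of steps 3 and 4. The most compact version we know combines
the second proof of \cite[Theorem 3]{RBCT}, with signs in place of
permutations, and a rank lemma such as \cite[Lemma 1]{CT}. Hemerik and Goeman
\cite[Theorem 2 and Proposition 3]{HG} proceed differently. They draw an
auxiliary random index, translate the sampled transformations by the inverse of
the one selected, and obtain exactness by a further calculation for the tied
case.

Every proof must use the symmetry of the noise. In Appendix A it enters through
the single equality \eqref{key}, which takes the place of steps 1 and 2 and
needs no $\beta_t$. Steps 3 and 4 are not needed: the uniform distribution that
they serve to produce is that of $\pi(0)$, which is uniform by construction.
Ties need no calculation, because they are broken by row number. The only
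conditioning is on $\pi$, which takes finitely many values.

\section{Concluding remarks}

The exact confidence of SPS follows from the fact that the table of signed
noise sequences does not reveal its unperturbed row. The proof uses nothing
about the law of $\pi$ except that $\pi(0)$ is uniform, so a random cyclic
shift would serve equally well. Nor does it use the form of the sums: any
measurable function of a row and of $\Psi$ can be ranked.

The independence of the noise terms can be relaxed too. Suppose, as in
\cite{ARX}, only that changing the signs of any fixed set of noise terms
preserves their joint law. In place of the pairs $\{s,-s\}$ of Appendix A, take
the classes of $2^n$ sign matrices of size $m\times n$ that differ by negating
columns. Each class has exactly one member whose row $j$ consists of ones, and
all its members give the table the same law. The table is therefore again
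independent of $\pi$, jointly with $\Psi$, and the coverage is exact.

\section*{Appendix A\\Proof of Theorem \ref{Exact}: Exact Confidence}

Form a table $W$, with rows $0,\dots,m-1$ and columns $W_1,\dots,W_n$, and give
each row $k$ a score $Z_k$, by setting
\[
W_{\pi(i),t}\triangleq\alpha_{i,t}N_t,\qquad
Z_k\triangleq\Big\|H_n^{-\frac12}\frac1n\sum_{t=1}^n\psi_tW_{k,t}\Big\|^2 .
\]
Let $K$ be the set of indices of the $m-q$ lexicographically smallest pairs
$(Z_k,k)$. It is a function of $(W,\Psi)$ alone. At $\theta^*$, the $i$th pair
in \eqref{pairs} is $(Z_{\pi(i)},\pi(i))$, so $\theta^*\in\widehat\Theta_n$ if
and only if $\pi(0)\in K$.

Given $\pi$, the column $W_t$ is $N_t$ times an independent vector uniform on
$F\triangleq\{s\in\{\pm1\}^m:s_{\pi(0)}=1\}$. The set $F$ contains exactly one
member of each pair $\{s,-s\}$, and $N_ts$ has the same law as $-N_ts$ by A1.
Hence, for every Borel set $B\subseteq\mathbb{R}^m$,
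\begin{align}
\mathbb{P}(W_t\in B\mid\pi)
&=\frac1{2^{m-1}}\sum_{s\in F}\mathbb{P}(N_ts\in B)\nonumber\\
&=\frac1{2^m}\sum_{s\in\{\pm1\}^m}\mathbb{P}(N_ts\in B),\label{key}
\end{align}
which does not depend on $\pi$. Neither does the conditional law of $\Psi$.
Given $\pi$, the variables $W_1,\dots,W_n,\Psi$ are independent, since $W_t$
involves only the noise and the signs at time $t$. Thus $(W,\Psi)$, and with it
$K$, is independent of $\pi$. As $\pi(0)$ is uniform on $m$ values,
\[
\mathbb{P}\big(\theta^*\in\widehat\Theta_n\big)
=\mathbb{P}\big(\pi(0)\in K\big)
=\frac{\mathbb{E}|K|}{m}=\frac{m-q}{m}.\quad\Box
\]

\section*{Appendix B\\Proof of Theorem \ref{Consistent}: Strong Consistency}

We use Kolmogorov's strong law \cite[Ch.~IV, \S3]{Shiryaev}: if the $X_t$ are
independent, have zero mean and satisfy $\sum_t\mathbb{E}[X_t^2]/t^2<\infty$,
then $\frac1n\sum_{t=1}^nX_t\to0$ almost surely. Matrix norms are spectral
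norms.

First, A5--A7 imply \eqref{growth}. By $2ab\le a^2+b^2$, they make both
$\sum_t\|\psi_t\|^2\|\varphi_t\|^2/t^2$ and
$\sum_t\|\psi_t\|^2\,\mathbb{E}[N_t^2]/t^2$ almost surely finite. The second
series is the conditional expectation, given the instruments, of
$\sum_t\|\psi_t\|^2N_t^2/t^2$, which is therefore almost surely finite too.

Write $S_i(\theta)=M_{i,n}\,x$, where
\[
M_{i,n}\triangleq H_n^{-\frac12}\frac1n\sum_{t=1}^n
\alpha_{i,t}\psi_t\,[\varphi_t^{\mathrm T},\,N_t],\quad
x\triangleq\begin{bmatrix}\theta^*-\theta\\1\end{bmatrix}.
\]
For $i\ge1$, condition on all regressors, instruments and noise terms, so that
only the signs are random. By \eqref{growth}, the strong law applies to every
entry of the sum, and A3 gives $M_{i,n}\to0$ almost surely.

By A1, the sequences $\{(\psi_t,N_t)\}$ and $\{(\psi_t,\alpha_{1,t}N_t)\}$ have
the same law. So the last column of $M_{0,n}$, like that of $M_{1,n}$, tends to
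zero almost surely. Its other columns form $H_n^{-1/2}V_n$. With
$M\triangleq[H^{-1/2}V,\,0]$, assumptions A3 and A4 now give, almost surely,
\[
\delta_n\triangleq\|M-M_{0,n}\|+\max_{i\ge1}\|M_{i,n}\|\to0 .
\]

Let $\sigma>0$ be the smallest singular value\footnote{The corresponding bound
in \cite{IV} is written with the smallest eigenvalue. The singular value is
needed because $H^{-1/2}V$ may be nonsymmetric.} of $H^{-1/2}V$. If
$\theta\in\widehat\Theta_n$, then $\|M_{0,n}x\|\le\|M_{i,n}x\|$ for some
$i\ge1$, because $q\ge1$. By the triangle inequality,
\[
\sigma\|\theta-\theta^*\|\le\|Mx\|\le\delta_n\|x\|
\le\delta_n\big(1+\|\theta-\theta^*\|\big).
\]
Once $\delta_n<\sigma$, all of $\widehat\Theta_n$ thus lies within distance
$\delta_n/(\sigma-\delta_n)$ of $\theta^*$, and this distance tends to zero.
$\Box$

\end{document}
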